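\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{MF}{Model Feature}[section]
\numberwithin{equation}{section}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bl}{\boldsymbol{\ell}}

\title{\bf Order Determination for Spiked Models with the Fewest Matrix--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Criteria for the order of a large spiked matrix usually take its leading eigenvalues as input. We ask how many matrix--vector products the order itself requires, in exact arithmetic and among all adaptive randomised procedures. We find the answer to leading order for the Gaussian spiked population model with $p/n\to c$, when the relative size $\ell$ of every spike is at least a known $\ell_*>\sqrt c$. Put $\rho(\ell)=\ell/\sqrt c$. For at most $Q\le p^{1-\kappa}$ bounded spikes, with $\kappa>0$ fixed, the minimax cost is $Q\log(p/Q)/\{4\log\rho(\ell_*)\}$. When $Q\to\infty$, the same formula gives the worst-case cost of counting the eigenvalues of an arbitrary symmetric matrix beyond a given fixed gap. For fixed spikes with multiplicities $m(\ell)$ and no prior bound on the order, the optimal cost is $\frac14\log p\cdot\max_{\ell\ge\ell_*}\{m(\ell)+1\}/\log\rho(\ell)$, and it is attained without knowing the spikes or the noise level. Recovering the spiked eigenspace costs $\frac12\log p\cdot\max_\ell m(\ell)/\log\rho(\ell)$. The cost is therefore governed by multiplicity rather than by the order, and many equal spikes can be counted at about half the cost of finding them.
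\end{abstract}

\section{Introduction}

Order determination is the first step in reducing the dimension of a large matrix. The basic example is the spiked population model of \citet{J01}, in which the covariance matrix is a low-rank perturbation of $\sigma^2I_p$ and the order is the rank of the perturbation. When $p/n\to c$, a population eigenvalue $\sigma^2(1+\ell)$ with $\ell>0$ produces an outlying sample eigenvalue exactly when $\ell>\sqrt c$ \citep{BBP05,BS06}. Many criteria count these outliers; see for example \citet{KN08} and \citet{PY14}. \citet{ZZ19} stressed that equal spikes make the earlier gap criteria underestimate the order. They proposed a valley-cliff criterion that copes with multiplicity, applies to several kinds of matrices and is cheap to evaluate.

Such criteria are cheap once the leading eigenvalues are available. For a large matrix the real work lies in obtaining them, usually by multiplying the matrix with vectors. This raises three questions. How many products does the order require? Must the eigenvalues be computed at all? Is multiplicity only a weakness of particular criteria, or does every method pay for it?

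On the algorithmic side, Lanczos and block Krylov methods find well separated eigenvectors in $O(\log p)$ iterations \citep{KW92,MM15}, and \citet{MMM24} analysed the effect of small gaps on single-vector methods. \citet{ADT25} estimate the number of spikes from Lanczos coefficients. Polynomial filters with random probes give approximate eigenvalue counts \citep{DPS16}. \citet{Z26} obtained exact asymptotics for polynomial iterations that approximate the leading eigenpair of a spiked Wigner matrix.

The closest lower bounds for adaptive procedures concern spiked Wigner matrices. \citet{SER17} proved a bound of order $\log p$ for finding or detecting one spike, and \citet{SER18} proved one of order $q\log p$ for finding $q$ equal spikes. Bounds for exact rank are in \citet{SWYZ19}, and bounds for low-rank approximation are in \citet{ZW26}. A lower bound for finding eigenvectors does not give one for counting them, and we shall see that the two costs differ.

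We answer the three questions for the Gaussian spiked population model, with spikes that exceed $\sqrt c$ by a known fixed margin. All costs are to leading order and in exact arithmetic. First, we find the minimax cost when the spikes are bounded and the order is at most $Q$, where $Q$ may be fixed or grow like any power of $p$ below one. Second, for diverging $Q$ in this range the result is also the worst-case cost for arbitrary symmetric matrices with a given gap. Third, for every fixed configuration of spikes we find the optimal cost when no bound on the order is known, and attain it adaptively. Distinct spikes share their cost, whereas equal spikes do not. Fourth, we find the corresponding cost of the eigenvectors.

The main step is a lower bound for telling $d-1$ equal spikes from $d$. A procedure can have learnt a great deal about the spikes before it can do this, so a comparison with pure noise is useless. We remove instead the spike direction that the procedure has explored least, and bound the resulting second moment by the total mass of a model with $d+1$ spikes.

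Section~\ref{sec2} constructs a Gram criterion and states its minimax optimality. Section~\ref{sec3} modifies it by restarts so that it adapts to the spikes. Section~\ref{sec4} discusses several models, and Section~\ref{sec5} concludes. All proofs are in the supplementary materials that follow the references.

\section{Criterion construction and properties}\label{sec2}

A \emph{procedure} accesses a symmetric $p\times p$ matrix by choosing vectors one at a time and receiving their products with the matrix. Each choice, the decision to stop and the output may be any measurable functions of a random seed and the earlier answers. The \emph{cost} is the number of products. Throughout, $T_k$ is the Chebyshev polynomial of the first kind and
\[
\Lambda=\exp\{(\log p)^{3/4}\}.
\]
Thus $\Lambda$ grows faster than every power of $\log p$ and more slowly than every power of $p$.

\subsection{Motivation}

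Suppose that $M$ has one eigenvalue $(\rho+\rho^{-1})/2$ with $\rho>1$, and that the others lie in $[-1,1]$. Let $z\sim N(0,I_p/p)$. The outlier contributes about $\rho^{2k}/p$ to $|T_k(M)z|^2$, and the bulk contributes a quantity of order one. The eigenvector therefore emerges when $\rho^{2k}\approx p$. However, the bulk contribution fluctuates only by $p^{-1/2}$. If its mean can be subtracted, the outlier is noticed when $\rho^{2k}\approx p^{1/2}$, after half as many products. With several starting vectors, the number of outliers appears as the rank of a perturbation of their Gram matrix.

\subsection{The Gram criterion and its optimality}

\begin{MF}\label{MF}
The matrix $M$ is symmetric. For a known constant $\rho>1$ and a known integer $Q$, it has $q\le Q$ eigenvalues in $[(\rho+\rho^{-1})/2,\infty)$, and all the others lie in $[-1,1]$.
\end{MF}

Fix $\epsilon\in(0,1)$ and put
\begin{equation}\label{k0}
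k_0=\frac{\log(p/Q)}{4\log\rho},\qquad k=\lceil(1+\epsilon)k_0\rceil .
\end{equation}
Draw $b=Q+1+\lfloor Q/\log p\rfloor$ independent vectors $z_j\sim N(0,I_p/p)$. Let $\gamma_1\ge\dots\ge\gamma_b$ be the eigenvalues of the Gram matrix of the vectors $T_k(M)z_j$, and define
\begin{equation}\label{gram}
\hat q^{\,G}=\#\{i:\ \gamma_i-\gamma_b>\Lambda\sqrt{Q/p}\}.
\end{equation}

\begin{theorem}\label{T1}
Fix $\rho>1$ and $\kappa,\epsilon\in(0,1)$, let $1\le Q\le p^{1-\kappa}$, and let $p\to\infty$.
\begin{itemize}
\item[(i)] The criterion $\hat q^{\,G}$ costs at most $\{1+\epsilon+o(1)\}(Q+1)k_0$, and $\bP(\hat q^{\,G}=q)\to1$ uniformly over the matrices with Model Feature~\ref{MF}.
\item[(ii)] For any procedures of cost at most $(1-\epsilon)Qk_0$, the largest error probability over these matrices has a positive lower limit.
\end{itemize}
\end{theorem}

The two bounds match when $Q\to\infty$. The extra vector in (i) serves to estimate the mean bulk contribution. It can be saved when the bulk law is known.

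\subsection{The centred criterion for spiked population models}

Let the $n$ columns of $X$ be independent $N(0,\Sigma)$ vectors, where
\begin{equation}\label{model}
\Sigma=\sigma^2\Big(I_p+\sum_{i=1}^q\ell_iu_iu_i^\top\Big),\qquad \ell_1\ge\dots\ge\ell_q\ge\ell_*>\sqrt c .
\end{equation}
Here $U=(u_1,\dots,u_q)$ has orthonormal columns, $c_n=p/n\to c\in(0,\infty)$, and $\ell_*$ is a known constant. The value $q=0$ is allowed. Products are taken with $S=XX^\top/n$. Write $\rho(\ell)=\ell/\sqrt c$.

Our upper bounds hold for every $U$ and unknown $\sigma^2$. Our lower bounds hold for known $\sigma^2$ and uniformly distributed $U$, and hence for the worst $U$.

With independent $z_0,z_1,\ldots\sim N(0,I_p/p)$, set
\begin{equation}\label{M}
\hat\sigma^2=z_0^\top Sz_0,\qquad M=\frac{S/\hat\sigma^2-(1+c_n)I_p}{2\sqrt{c_n}},\qquad \zeta_j=Sz_j/\hat\sigma^2\quad(j\ge1).
\end{equation}
The probes $\zeta_j$ have no component in the kernel of $S$. Let $F_{c_n}$ be the Marchenko--Pastur law. Let $\nu_n$ be the image of the measure $t^2F_{c_n}(dt)$ under $t\mapsto(t-1-c_n)/(2\sqrt{c_n})$; it is supported on $[-1,1]$. For vectors computed as $x=\sum_jf_j(M)\zeta_j$ and $y=\sum_jg_j(M)\zeta_j$, with polynomials $f_j$ and $g_j$, define the \emph{centred inner product}
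\begin{equation}\label{bracket}
[x,y]=x^\top y-\sum_j\int f_jg_j\,d\nu_n .
\end{equation}

Take $\rho=\rho(\ell_*)$ in \eqref{k0} and $b=Q+\lfloor Q/\log p\rfloor$. Let $\hat q^{\,C}$ be the number of eigenvalues of $([T_k(M)\zeta_i,T_k(M)\zeta_j])_{i,j\le b}$ that exceed $\Lambda\sqrt{Q/p}$.

\begin{theorem}\label{T2}
Fix $\ell^*>\ell_*>\sqrt c$ and $\kappa,\epsilon\in(0,1)$, and let $1\le Q\le p^{1-\kappa}$. Consider all models \eqref{model} with $q\le Q$ and spikes in $[\ell_*,\ell^*]$.
\begin{itemize}
\item[(i)] Uniformly over these models $\bP(\hat q^{\,C}=q)\to1$, and the cost is at most
\[
\{1+\epsilon+o(1)\}\frac{Q\log(p/Q)}{4\log\rho(\ell_*)} .
\]
\item[(ii)] For any procedures of cost at most $(1-\epsilon)Q\log(p/Q)/\{4\log\rho(\ell_*)\}$, the largest error probability over these models has a positive lower limit.
\end{itemize}
\end{theorem}

\begin{remark}
All lower bounds for \eqref{model} are proved under more generous access. One unit of cost buys a product $X^\top v$ followed by a product $Xw$, with $v$ and $w$ chosen freely. Access to the data matrix in this form therefore does not reduce the cost.
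\end{remark}

\section{Modification of the Gram criterion}\label{sec3}

The criterion $\hat q^{\,C}$ needs the bound $Q$, and it runs every probe long enough for the weakest admissible spike. We now fix $\bl=(\ell_1,\dots,\ell_q)$ and ask for the least cost at this configuration. Put $m(\ell)=\#\{i:\ell_i=\ell\}$ and
\begin{equation}\label{K}
K(\bl)=\max_{\ell\ge\ell_*}\frac{m(\ell)+1}{4\log\rho(\ell)},\qquad
K'(\bl)=\max_{\ell\ge\ell_*}\frac{m(\ell)}{2\log\rho(\ell)} .
\end{equation}

The idea is to run one iteration for all the spikes. When a cluster of outliers becomes visible, we store the current vector, erase that cluster by a short polynomial filter, and add a new probe. That cluster starts again in a new direction, while the others keep what they have gained. Restarting with polynomial filters is classical \citep{S92}; here it is done long before any eigenvector has converged.

Let $h=p^{-1/4}$ and $r=\lceil2(\log p)^{1/4}\rceil$. Starting from $x=\zeta_1$, repeat the following cycle.
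\begin{enumerate}
\item Compute $y=T_k(M)x$ and $My$ for $k=0,1,\dots$, at one product per step, until
\begin{equation}\label{fire}
[y,y]\ge\Lambda^4h^2\quad\text{and}\quad[(M-\hat\mu)y,(M-\hat\mu)y]\le\Lambda^{-2}[y,y],
\end{equation}
where $\hat\mu=[y,My]/[y,y]$.
\item Store $(y,\hat\mu)$. Replace $x$ by $(M-\hat\mu)^ry+\zeta$, where $\zeta$ is the next unused probe.
\end{enumerate}
Stored vectors whose values $\hat\mu$ differ by at most $\Lambda^{-1/2}$ are placed in the same group. The \emph{rank} of a group is the number of eigenvalues above $\Lambda^{-1}$ of the matrix with entries $[y,y']/([y,y][y',y'])^{1/2}$, where $y$ and $y'$ range over the group. A group is \emph{closed} if its rank is less than its size.

Stop as soon as the cost is at least $(1+\epsilon/2)\log p/\{4\log\rho(\ell_*)\}$ and every group is closed. The output $\hat q^{\,R}$ is the sum of the ranks.

\begin{theorem}\label{T3}
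Fix $\ell_*>\sqrt c$ and $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] For every fixed $q\ge0$ and $\bl$ in \eqref{model}, with probability tending to one $\hat q^{\,R}=q$ and the cost is at most $(1+\epsilon)K(\bl)\log p$.
\item[(ii)] Suppose that a procedure is consistent for the order at every such fixed configuration. Then at each of them
\[
\limsup_{p\to\infty}\bP\{\text{cost}\le(1-\epsilon)K(\bl)\log p\}<1 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
The constant $K(\bl)$ is a maximum over the spikes, not a sum. Any fixed number of distinct spikes costs no more, to leading order, than the weakest of them alone. Equal spikes are paid for one by one. The term $+1$ is the price of excluding one more copy.
\end{remark}

The same method settles the cost of the eigenvectors. Let $E$ be the projection onto the $q$ leading eigenvectors of $S$, and let $s_{\min}$ denote the least singular value.

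\begin{theorem}\label{T4}
Fix $\epsilon\in(0,1)$ and a configuration $\bl$ in \eqref{model}, and suppose that $q\ge1$ is known. Consider procedures that output a $p\times q$ matrix $V$ with orthonormal columns.
\begin{itemize}
\item[(i)] There is a procedure, not depending on the values of the spikes, such that $\|VV^\top-E\|\to0$ in probability and the cost is at most $(1+\epsilon)K'(\bl)\log p$ with probability tending to one.
\item[(ii)] For any procedures of cost at most $(1-\epsilon)K'(\bl)\log p$, we have $s_{\min}(U^\top V)\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{remark}
Eigenvalues are usually approximated by Ritz values, that is, by the eigenvalues of $V^\top SV$. The compression of $S$ to the orthogonal complement of $U$ has norm $\sigma^2(1+\sqrt c)^2+o_P(1)$, and $\|S\|=O_P(1)$. So if $q$ Ritz values exceed this edge by a fixed amount, then $s_{\min}(U^\top V)$ is bounded away from zero. A criterion that waits for these Ritz values must pay $K'(\bl)\log p$. For $Q$ spikes equal to $\ell_*$, with $Q$ fixed, this is twice the cost in Theorem~\ref{T2}.
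\end{remark}

\section{Applications to several models}\label{sec4}

\textbf{Spiked population models}\quad Table~\ref{tab} evaluates \eqref{K} for three simulation designs of \citet{ZZ19}. The entries are the coefficients of $\log p$. They are not predictions for moderate $p$, where lower-order terms matter.

\begin{table}[h]
\centering
\caption{Optimal constants for $c=1$, $\sigma^2=1$ and $\ell_*=2$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Spiked eigenvalues $1+\ell_i$ & Order, $K(\bl)$ & Eigenspace, $K'(\bl)$\\
\midrule
$(7,6,5,4)$ & 0.455 & 0.455\\
$(5,4,3,3)$ & 1.082 & 1.443\\
$(5,5,5,5,5,5)$ & 1.262 & 2.164\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Fisher and auto-covariance matrices}\quad Theorem~\ref{T1}(i) makes no distributional assumption. Suppose that a non-negative definite matrix $N$ has, with probability tending to one, $q\le Q$ eigenvalues above $d_*$ and all the others below $e_*$, for known constants $d_*>e_*>0$. Then $2N/e_*-I_p$ has Model Feature~\ref{MF} with
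\[
\rho=\big(\sqrt{d_*/e_*}+\sqrt{d_*/e_*-1}\big)^2 .
\]
Such gaps exist for the symmetrised spiked Fisher matrix \citep{WY17} and for the product of a lagged auto-covariance matrix with its transpose \citep{LWY17}. In both cases $q$ counts the spikes above the phase transition. Once the gap is known, no rate of convergence for the bulk eigenvalues is needed. We do not claim that the cost is optimal within these two models.

\section{Concluding remarks}\label{sec5}

For Gaussian spiked population models with a known margin, we have determined the leading-order number of products needed for the order and for the spiked eigenspace. Multiplicity is an intrinsic source of cost, whichever criterion is used. The tuning constants were chosen for the proofs, and we have not studied finite-sample performance or rounding errors. Two questions remain. For arbitrary matrices and bounded $Q$, Theorem~\ref{T1} leaves a gap between $Q$ and $Q+1$. Spikes whose differences shrink with $p$ are covered by Theorem~\ref{T2}, but not by Theorem~\ref{T3}.

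\newpage
\begin{center}{\large\bf Supplementary Materials}\end{center}
\renewcommand{\thesection}{S}
\setcounter{equation}{0}
\setcounter{lemma}{0}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $C$ and $c_0$ may change from line to line and depend only on quantities that are held fixed. ``With high probability'' means with probability tending to one. We take $\sigma^2=1$, since the procedures based on \eqref{M} are scale invariant. Four standard facts are used.

\begin{itemize}
\item[(F1)] For $N_1\ge N_2$, the singular values of an $N_1\times N_2$ standard Gaussian matrix lie within $\sqrt{N_2}+t$ of $\sqrt{N_1}$ with probability at least $1-2e^{-t^2/2}$ \citep{DS01}.
\item[(F2)] An $N_1\times N_1$ standard Gaussian matrix satisfies $\bP(s_{\min}\le t/\sqrt{N_1})\le Ct$ \citep{E88}.
\item[(F3)] Let $N$ be a fixed symmetric matrix and let $\Omega$ be $p\times b$ with independent $N(0,1/p)$ entries, where $b=o(p)$. With probability at least $1-p^{-10}$,
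\[
\|\Omega^\top N\Omega-p^{-1}(\tr N)I_b\|\le C\|N\|\sqrt{(b+\log p)/p}.
\]
This is the Hanson--Wright inequality combined with a net \citep{V18}.
\item[(F4)] The Kolmogorov distance between the spectral distribution of a white Gaussian sample covariance matrix and $F_{c_n}$ is $O_P(n^{-1/2})$ \citep{GT10}.
\end{itemize}

\subsection*{Upper bounds}

\noindent{\bf Proof of Theorem~\ref{T1}(i).}
Let $E$ project onto the $q$ outlying eigenvectors of $M$, and put $\Omega=(z_1,\dots,z_b)$. The Gram matrix is
\[
\Omega^\top T_k(M)^2E\,\Omega+\Omega^\top T_k(M)^2(I-E)\Omega .
\]
Since $|T_k|\le1$ on $[-1,1]$, (F3) shows that with high probability the second term is within $\sqrt{Q/p}\,\log p$ of a multiple of the identity.

For $b\ge Q+\lfloor Q/\log p\rfloor$, a $Q\times b$ standard Gaussian matrix has $s_{\min}^2\ge Q/\log^9p$ with high probability. This follows from (F2) if $Q\le\log^4p$ and from (F1) otherwise. The bound remains true when rows are deleted. At the outliers $T_k\ge\rho^k/2$. Hence the first term is non-negative definite of rank $q$, and its nonzero eigenvalues are at least
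\begin{equation}\label{signal}
\frac{\rho^{2k}Q}{4p\log^9p}\ \ge\ \sqrt{Q/p}\;\frac{p^{\kappa\epsilon/2}}{4\log^9p}.
\end{equation}
As $b>q$, Weyl's inequality gives $\hat q^{\,G}=q$. The cost is $bk$. \hfill$\Box$

\begin{lemma}\label{L1}
In model \eqref{model}, let the spikes lie in $[\ell_*,\ell^*]$. Let $\max(q,1)\le b\le2p^{1-\kappa}$ and $\delta=\sqrt{b/p}\,\log p$. With high probability, the matrix $M$ in \eqref{M} has the following properties.
\begin{itemize}
\item[(a)] Its $i$th eigenvalue is $\{\rho(\ell_i)+\rho(\ell_i)^{-1}\}/2+o(1)$, uniformly in $i\le q$. Eigenvalues belonging to equal spikes differ by $O(\delta)$.
\item[(b)] Simultaneously for all polynomials $f$ of degree at most $\log^2p$,
\[
\Big\|\big(\zeta_i^\top f(M)(I-E)\zeta_j\big)_{i,j\le b}-\Big(\int f\,d\nu_n\Big)I_b\Big\|\le C\delta\log^6p\,\sup_{[-1,1]}|f| .
\]
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
All statements below hold with high probability. We have $\|S\|\le C$, and $|\hat\sigma^2-1|\le\delta$ by (F3). By rotation invariance we may write $X^\top X=Z_1^\top DZ_1+Z_2^\top Z_2$. Here $D=\operatorname{diag}(1+\ell_i)$, and $Z_1$ and $Z_2$ consist of the first $q$ and the last $p-q$ rows of a standard Gaussian matrix $Z$.

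(a) Let $x$ range over a compact interval to the right of $(1+\sqrt c)^2$. Put $N_x=(x-Z_2^\top Z_2/n)^{-1}$ and $\psi_n(x)=n^{-1}\tr N_x$. By (F3) and a grid in $x$,
\[
\sup_x\|n^{-1}Z_1N_xZ_1^\top-\psi_n(x)I_q\|\le\delta .
\]
By the Schur complement, the $i$th eigenvalue $\hat\lambda_i$ of $S$ exceeds $x$ if and only if the $i$th eigenvalue of $n^{-1}D^{1/2}Z_1N_xZ_1^\top D^{1/2}$ exceeds one. The latter lies between $(1+\ell_i)\{\psi_n(x)-\delta\}$ and $(1+\ell_i)\{\psi_n(x)+\delta\}$.

We have $\psi_n'\le-c_0$. By the Marchenko--Pastur theorem, $\psi_n$ converges uniformly to a function that equals $1/(1+\ell)$ at $x=1+c+\ell+c/\ell$, for $\ell>\sqrt c$. Choose the interval to contain these points in its interior for all $\ell\in[\ell_*,\ell^*]$. Then $|\psi_n(\hat\lambda_i)-1/(1+\ell_i)|\le\delta$, which gives both assertions.

(b) The matrix $X^\top X-Z^\top Z$ is non-negative definite of rank $q$. By interlacing and (F1), the nonzero $\hat\lambda_i$ with $i>q$ lie within $\delta$ of $[(1-\sqrt{c_n})^2,(1+\sqrt{c_n})^2]$. By interlacing and (F4), the spectral distribution of $S$ is within Kolmogorov distance $\delta$ of $F_{c_n}$.

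For $j\le\log^2p$, on a $C\delta$-neighbourhood of $[-1,1]$ we have $|T_j|\le2$ and $|T_j'|\le2\log^4p$. Hence $N=(S/\hat\sigma^2)^2T_j(M)(I-E)$ satisfies
\[
\|N\|\le C,\qquad p^{-1}\tr N=\int T_j\,d\nu_n+O(\delta\log^4p).
\]
Apply (F3) to each of these matrices, conditionally on $(S,z_0)$. Finally, expand $f$ in Chebyshev polynomials; its coefficients are at most $2\sup_{[-1,1]}|f|$ in modulus. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{T2}(i).}
It suffices to treat an arbitrary sequence of models in the class. By Lemma~\ref{L1}(b), the centred Gram matrix differs from $(\zeta_i^\top T_k(M)^2E\zeta_j)_{i,j}$ by $o(\Lambda\sqrt{Q/p})$ in norm. The latter matrix is non-negative definite of rank $q$. By Lemma~\ref{L1}(a), its nonzero eigenvalues obey the lower bound \eqref{signal} up to a factor $p^{-o(1)}$. Thus $\hat q^{\,C}=q$ with high probability. The cost is $b(k+1)+1$. \hfill$\Box$

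\medskip
\noindent{\bf Proof of Theorems~\ref{T3}(i) and \ref{T4}(i).}
We analyse the cycles for both $h=p^{-1/4}$ and $h=1$. Index the distinct spikes by $\alpha$, with multiplicities $m_\alpha$. Let $E_\alpha$ project onto the corresponding $m_\alpha$ sample eigenvectors. Let $\mu_\alpha=(\rho_\alpha+\rho_\alpha^{-1})/2$, with $\rho_\alpha>1$, be one of the corresponding eigenvalues of $M$. By Lemma~\ref{L1}(a), each cluster has diameter at most $p^{-1/3}$, and the $\rho_\alpha$ converge to distinct limits. Put
\[
\tau_\alpha=\frac{\log(h\sqrt p)}{\log\rho_\alpha}.
\]
Fix a large integer $N_0$, and consider at most $N_0$ cycles and $O(\log p)$ products. Constants may depend on $N_0$ and $\bl$. All statements hold with high probability.

\emph{Step 1: when a cycle ends.} As long as the stored values $\hat\mu$ are bounded, every vector computed has the form $\sum_jf_j(M)\zeta_j$ with $\sup_{[-1,1]}|f_j|\le e^{O(r)}$. Lemma~\ref{L1}(b) is simultaneous in $f$, so for all these vectors
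\begin{equation}\label{noise}
|[y,y']-y^\top Ey'|\le\Lambda p^{-1/2}\le\Lambda h^2 .
\end{equation}
If $q=0$, then \eqref{fire} never holds, and the counting procedure stops on time with output $0$. Assume now that $q\ge1$.

Suppose that \eqref{fire} holds. By \eqref{noise}, $\hat\mu$ is within $O(\Lambda^{-3})$ of the Rayleigh quotient of $Ey$, and so it is bounded. Moreover $|(M-\hat\mu)Ey|\le2\Lambda^{-1}|Ey|$. Since the clusters are separated, there is a unique $\alpha$ with
\begin{equation}\label{pure}
|\hat\mu-\mu_\alpha|\le C\Lambda^{-1},\qquad |(E-E_\alpha)y|\le C\Lambda^{-1}|E_\alpha y|,\qquad |E_\alpha y|\ge\Lambda^2h/2 .
\end{equation}
We then say that $\alpha$ is \emph{recorded}. Conversely, by \eqref{noise}, condition \eqref{fire} holds whenever some component $|E_\alpha y|$ is at least $2\Lambda^2h$ and at least $\Lambda^2$ times every other component.

Within a cycle,
\begin{equation}\label{grow}
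E_\alpha T_k(M)x=T_k(\mu_\alpha)\{I+O(p^{-1/4})\}E_\alpha x .
\end{equation}
Thus $|E_\alpha y|$ increases with $k$, and its logarithm is $\log|E_\alpha x|+k\log\rho_\alpha+O(1)$. The slopes are distinct, so two given components are within a factor $\Lambda^2$ of each other for only $O(\log\Lambda)$ steps. A cycle therefore ends within $O(\log\Lambda)$ steps after the largest component reaches $2\Lambda^2h$. A restart increases the largest component by at most a factor $e^{O(r)}$. By induction over the cycles, all components stay below $h\Lambda^{O(1)}$.

\emph{Step 2: the effect of a restart.} Suppose that $\alpha$ is recorded. Since $\Lambda^r\ge p^2$, the filter reduces its component to at most $(C/\Lambda)^rh\Lambda^{O(1)}\le p^{-1}$. For $\beta\ne\alpha$, the filter multiplies the component by $(\mu_\beta-\hat\mu)^r\{I+O(p^{-1/4})\}$, and $\log|\mu_\beta-\hat\mu|^r=O(r)$.

Next a probe $\zeta$ is added. Given $S$ and the past, for every $\beta$ the vector $\sqrt p\,E_\beta\zeta$ is Gaussian, with covariance bounded above and below on the range of $E_\beta$. Let $x'$ be a vector and $\mathcal L$ a proper subspace of that range, both determined by $S$ and the past. Gaussian tail and small-ball bounds give, with high probability,
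\begin{equation}\label{probe}
\begin{aligned}
\dist(x'+E_\beta\zeta,\mathcal L)&\ge\{\dist(x',\mathcal L)+p^{-1/2}\}/\log p,\\
|x'+E_\beta\zeta|&\le(|x'|+p^{-1/2})\log p .
\end{aligned}
\end{equation}
We use \eqref{probe} only a bounded number of times.

\emph{Step 3: the recording times.} Take $\mathcal L=\{0\}$ in \eqref{probe}. At the start of each cycle, every component is at least $p^{-1/2}/\log p$. Initially, and after each restart at which $\alpha$ is recorded, the $\alpha$-component is at most $2p^{-1/2}\log p$. Any other restart changes its logarithm by $O(r)$. Restarts cost $O(r)$ products in total.

By Step 1, $\alpha$ cannot be recorded before its component reaches $h$, and that component never exceeds $h\Lambda^{O(1)}$. Hence successive recordings of $\alpha$ are $\tau_\alpha+O(\log\Lambda)$ products apart, and the $j$th occurs at cost $j\tau_\alpha+o(\log p)$. The leading term does not depend on $N_0$. We may therefore choose $N_0$ so that the first $N_0$ cycles cover any prescribed multiple of $\log p$ products.

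\emph{Step 4: the ranks.} By \eqref{pure}, the groups correspond to the recorded clusters. Let $y_1,y_2,\dots$ be the vectors stored for $\alpha$, and put $e_j=E_\alpha y_j/|E_\alpha y_j|$.

Fix $j\le m_\alpha$ and let $\mathcal L=\operatorname{span}(e_1,\dots,e_{j-1})$. Follow the ratio $\dist(E_\alpha y,\mathcal L)/|E_\alpha y|$ from the restart after $y_{j-1}$ is stored, or from the beginning if $j=1$. By \eqref{probe} it starts above $1/(2\log^2p)$. The iteration \eqref{grow} and each filter change it by $O(p^{-1/4})$. By \eqref{probe}, each new probe divides it by at most $\log^2p$. Hence $\dist(e_j,\mathcal L)\ge(\log p)^{-C}$.

It follows that for every $j$ the Gram matrix of $e_1,\dots,e_j$ has rank $\min(j,m_\alpha)$, with nonzero eigenvalues at least $(\log p)^{-C}$. By \eqref{noise} and \eqref{pure}, the matrix that defines the rank of the group differs from it by $O(\Lambda^{-2})$. So a group of size $j$ has rank $\min(j,m_\alpha)$.

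\emph{Step 5: conclusion.} Let $h=p^{-1/4}$, so that $\tau_\alpha=\log p/(4\log\rho_\alpha)$. Every cluster is recorded before the procedure is allowed to stop. Its group closes at cost $(m_\alpha+1)\tau_\alpha+o(\log p)$, with rank $m_\alpha$. This proves Theorem~\ref{T3}(i).

For Theorem~\ref{T4}(i), take $h=1$ and stop when the ranks sum to $q$. The cost is $\max_\alpha m_\alpha\tau_\alpha+o(\log p)=\{K'(\bl)+o(1)\}\log p$. By \eqref{bracket} and \eqref{noise}, $|(I-E)y|\le e^{O(r)}$ for every stored $y$. Hence $y_j/|y_j|=e_j+O(\Lambda^{-1})$. Let $V$ consist of the $q$ leading left singular vectors of the matrix of all normalised stored vectors. By Step 4, $\|VV^\top-E\|\le\Lambda^{-1}(\log p)^C$. \hfill$\Box$

\subsection*{Lower bounds}

In round $t$, a procedure now chooses $v_t\in\R^p$ and sees $X^\top v_t$. It then chooses $w_t\in\R^n$ and sees $Xw_t$. One round can simulate one product with $S$. We may assume that there are exactly $k$ rounds and that each of the sequences $(v_t)$ and $(w_t)$ is orthonormal. The \emph{transcript} consists of the seed and all the answers. Let $P_t$ and $\tilde P_t$ project onto the spans of $v_1,\dots,v_t$ and of $w_1,\dots,w_t$, respectively.

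Suppose that $X=Z+D$, with $Z$ standard Gaussian and $D$ fixed. The new information in round $t$ consists of
\[
\text{the left answer }\ \tilde P_{t-1}^\perp X^\top v_t\qquad\text{and the right answer }\ P_t^\perp Xw_t .
\]
These are the components of $X$ in mutually orthogonal subspaces of $\R^{p\times n}$, each determined by the preceding answers. Given the past, each is therefore a standard Gaussian vector on its subspace, shifted by the corresponding component of $D$. Consequently the likelihood ratio of the transcript with respect to $D=0$ is
\begin{equation}\label{LR}
L(D)=\exp\{\langle\Pi X,D\rangle-\tfrac12\langle\Pi D,\Pi D\rangle\},\qquad \Pi D=D-P_k^\perp D\tilde P_k^\perp ,
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the trace inner product.

Fix $\ell>\sqrt c$, and put $\rho=\rho(\ell)$ and $s=\sqrt{\ell/p}$. Let $\bP_d$ be the joint law of $A$, $G$ and the transcript when
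\begin{equation}\label{prior}
X=Z+sAG^\top ,
\end{equation}
where $A\in\R^{p\times d}$, $G\in\R^{n\times d}$ and $Z$ are independent standard Gaussian matrices. Given $A$, this is a spiked population model whose spikes are the eigenvalues of $\ell A^\top A/p$. For every orthogonal $d\times d$ matrix $O$, the law $\bP_d$ is invariant under $(A,G)\mapsto(AO,GO)$, which leaves the transcript unchanged.

The first lemma limits how fast the queries can align with the spikes. The passage from a bound in every direction to a determinant is due to \citet{SER18}. We need the exact growth rate, and a version for rectangular matrices.

\begin{lemma}\label{L2}
Let $1\le d\le p^{1-\kappa}$ and $k=O(d\log p)$, and fix $\bar\rho>\rho$. There is a $\Delta=O(d\log p)$ such that, with high probability under $\bP_d$, the matrix $H=I_d+A^\top P_kA/\Delta$ satisfies
\[
\det H\le\bar\rho^{\,2k},\qquad A^\top P_kA+G^\top\tilde P_kG\preceq C\Delta H .
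\]
\end{lemma}

\noindent{\bf Proof.}
Fix a unit vector $e\in\R^d$, and put $a=Ae$ and $g=Ge$. Then $X=Z+D_0+sag^\top$, with $a$, $g$, $D_0$ and $Z$ independent. Condition on $(g,D_0)$, and consider $a$ together with the first $t$ rounds, which determine $v_{t+1}$.

Define a second law $\mathbb Q$ by deleting the term $s(g^\top w_i)P_i^\perp a$ from the mean of every right answer, and keeping the conditional laws of the left answers. Under $\mathbb Q$, the answers involve $a$ only through $a^\top v_1,a^\top v_2,\dots$. These are adaptively chosen orthonormal coordinates of a standard Gaussian vector, so $|P_{t+1}a|^2\sim\chi^2_{t+1}$ under $\mathbb Q$.

Under the true law, the log-likelihood ratio with respect to $\mathbb Q$ is $\mathcal M+\mathcal V/2$. Here $\mathcal M$ is a martingale with conditionally Gaussian increments and total conditional variance
\[
\mathcal V=s^2\sum_{i\le t}(g^\top w_i)^2|P_i^\perp a|^2\le s^2|a|^2|\tilde P_tg|^2 .
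\]
Let $v,x>0$. The exponential martingale gives $\bP_d(\mathcal M>\sqrt{2vx},\ \mathcal V\le v)\le e^{-x}$. On the rest of $\{\mathcal V\le v\}$, the likelihood ratio is at most $\exp(v/2+\sqrt{2vx})$. Gaussian concentration gives
\[
\mathbb Q\big(|P_{t+1}a|>\sqrt{t+1}+\sqrt v+\sqrt{2x}\big)\le\exp(-v/2-\sqrt{2vx}-x).
\]
Therefore
\begin{equation}\label{onestep}
\bP_d\big(\mathcal V\le v,\ |P_{t+1}a|>\sqrt{t+1}+\sqrt v+\sqrt{2x}\big)\le2e^{-x}.
\end{equation}
The same argument with the two sides exchanged bounds $|\tilde P_tg|$. The variance is then at most $s^2|g|^2|P_ta|^2$, because $w_t$ is chosen after $t$ left answers.

By (F1), $\|A\|=\{1+o_P(1)\}\sqrt p$ and $\|G\|=\{1+o_P(1)\}\sqrt n$. Take $x=Cd\log p$ in \eqref{onestep}. Apply a union bound over $t$, over $\sqrt v\in\{1,\dots,p\}$, and over a $p^{-1}$-net of the unit sphere with at most $(3p)^d$ points. With high probability, for all unit vectors $e$ and all rounds,
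\begin{align*}
|P_{t+1}Ae|&\le s\|A\|\,|\tilde P_tGe|+C\sqrt{d\log p},\\
|\tilde P_tGe|&\le s\|G\|\,|P_tAe|+C\sqrt{d\log p}.
\end{align*}

Now $s^2\|A\|\|G\|\to\rho$ in probability, and $\bar\rho>\rho>1$. Let $\Delta$ be a large multiple of $d\log p$, and put $H_t=I_d+A^\top P_tA/\Delta$. The two inequalities give $H_{t+1}\preceq\bar\rho^{\,2}H_t$. Since $H_{t+1}-H_t$ has rank at most one, $H_t^{-1/2}H_{t+1}H_t^{-1/2}$ has at most one eigenvalue different from one. Hence $\det H_{t+1}\le\bar\rho^{\,2}\det H_t$, which proves the first assertion. The second follows from the bound on $|\tilde P_kGe|$. \hfill$\Box$

\medskip
The next lemma is the main step. Truncated second moments are a standard way to compare a spiked model with pure noise; see \citet{PWBM18}. Here both models contain spikes, and the truncation depends on the transcript.

\begin{lemma}\label{L3}
Fix $\kappa,\epsilon\in(0,1)$. Let $1\le d\le p^{1-\kappa}$ and $k\le(1-\epsilon)d\log(p/d)/(4\log\rho)$. For any events $\mathcal A$ determined by the transcript, $\bP_{d-1}(\mathcal A)\to0$ implies $\bP_d(\mathcal A)\to0$. The same holds along subsequences.
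\end{lemma}

\noindent{\bf Proof.}
Put $\eta=\kappa\epsilon/10$ and $R=p^{-\eta}\sqrt{pd}$. For $A$ and $G$ with any number of columns, define
\[
J=I+R^{-1}\big(A^\top P_kA+G^\top\tilde P_kG\big).
\]

\emph{Step 1: some directions are little explored.} Apply Lemma~\ref{L2} with $\bar\rho$ so close to $\rho$ that $\log\det H\le(1-\epsilon/2)(d/2)\log(p/d)$. Since $H\succeq I$, at least $\epsilon d/4$ of its eigenvalues are at most $(p/d)^{1/2-\epsilon/8}$. For large $p$ we have $C\Delta(p/d)^{1/2-\epsilon/8}\le R$. Thus, with high probability under $\bP_d$,
\begin{equation}\label{weak}
\text{at least $\lceil\epsilon d/4\rceil$ eigenvalues of $J$ are at most $2$.}
\end{equation}

\emph{Step 2: selecting such a direction.} We use the following formula \citep{C90}. Let $J$ be an $N_1\times N_1$ positive definite matrix and $\xi$ an $N_1\times j$ standard Gaussian matrix. With respect to the uniform law on orthonormal $j$-frames $\mathsf E$, the orthonormal polar factor of $J^{-1/2}\xi$ has density
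\begin{equation}\label{acg}
(\det J)^{j/2}\det(\mathsf E^\top J\mathsf E)^{-N_1/2}.
\end{equation}

Fix $B>1$, and in the model with $d$ columns put
\[
\phi=(\det J)^{1/2}J_{dd}^{-d/2}\,\mathbf 1\{J_{dd}\le B\}.
\]
Average over the rotations $(A,G)\mapsto(AO,GO)$ and use \eqref{acg} with $j=1$. This gives
\[
\bE_d(\phi\mathbf 1_{\mathcal A})=\bE_d\{\pi(J)\mathbf 1_{\mathcal A}\},\qquad \pi(J)=\bP_\xi\big(|\xi|^2\le B\,\xi^\top J^{-1}\xi\big).
\]
On the event \eqref{weak}, $1-\pi(J)$ is at most
\[
\chi(B)=\sup_{d\ge1}\bP\Big(\sum_{i\le d}\xi_i^2>\frac B2\sum_{i\le\lceil\epsilon d/4\rceil}\xi_i^2\Big).
\]
By the law of large numbers, the ratio of these two sums is tight in $d$. So $\chi(B)\to0$ as $B\to\infty$.

Let $(a,g)$ be the last columns of $(A,G)$, and let $D$ be the contribution of the other $d-1$ columns to $sAG^\top$. Integrating over $(a,g)$ only, define
\[
W=\bE_{a,g}\{\phi\,L(D+sag^\top)/L(D)\}.
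\]
Then $\bE_d(\phi\mathbf 1_{\mathcal A})=\bE_{d-1}(W\mathbf 1_{\mathcal A})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\bP_d(\mathcal A)\le\{\bP_{d-1}(\mathcal A)\,\bE_{d-1}W^2\}^{1/2}+\chi(B)+o(1).
\end{equation}
It remains to show that $\bE_{d-1}W^2$ is bounded for each fixed $B$.

\emph{Step 3: passing to $d+1$ spikes.} Let $(a',g')$ be an independent copy of $(a,g)$, and put $D_1=sag^\top$ and $D_2=sa'g'^\top$. By \eqref{LR},
\[
L(D+D_1)L(D+D_2)/L(D)=L(D+D_1+D_2)\,e^{\Xi},
\]
where $\Xi=\langle\Pi D_1,\Pi D_2\rangle$. Explicitly,
\begin{equation}\label{Xi}
\Xi=s^2\big\{(a^\top a')(g^\top\tilde P_kg')+(a^\top P_ka')(g^\top g')-(a^\top P_ka')(g^\top\tilde P_kg')\big\}.
\end{equation}
Hence
\[
\bE_{d-1}W^2=\bE_{d+1}(\phi_1\phi_2e^\Xi),
\]
where $\phi_1$ and $\phi_2$ are the values of $\phi$ after deleting column $d+1$ and column $d$, respectively.

From now on $A$ and $G$ have $d+1$ columns, and $J$ is of order $d+1$. Let $\mathsf E=(e,e')$ consist of the last two coordinate vectors, and let $\mathcal B$ be the event $\{e^\top Je\le B,\ e'^\top Je'\le B\}$. Since $J\succeq I$, its principal minors are at most $\det J$. Also $\det(\mathsf E^\top J\mathsf E)\le(e^\top Je)(e'^\top Je')$. Therefore
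\[
\phi_1\phi_2\le B\,\det J\,\det(\mathsf E^\top J\mathsf E)^{-(d+1)/2}\,\mathbf 1_{\mathcal B}.
\]
The right side contains exactly the density \eqref{acg} with $j=2$. Averaging over the rotations of $\R^{d+1}$ gives
\begin{equation}\label{second}
\bE_{d-1}W^2\le B\,\bE_{d+1}\bE_{\mathsf E}(e^\Xi\mathbf 1_{\mathcal B}).
\end{equation}
Here $\mathsf E=(e,e')$ is drawn from \eqref{acg} given $A$, $G$ and the transcript, and $(a,a',g,g')=(Ae,Ae',Ge,Ge')$ in \eqref{Xi}.

\emph{Step 4: the interaction $\Xi$ is negligible.} By the construction preceding \eqref{acg}, we can write $e=J^{-1/2}Fx$ and $e'=J^{-1/2}Fx'$. Here $F$ is a uniform orthonormal $2$-frame, and $x,x'\in\R^2$ are random. On $\mathcal B$ we have $|x|^2,|x'|^2\le B$.

Let $N$ range over the five matrices
\[
I,\qquad A^\top A-pI,\qquad G^\top G-nI,\qquad A^\top P_kA,\qquad G^\top\tilde P_kG .
\]
Put $\tilde N=J^{-1/2}NJ^{-1/2}$ and $t(N)=\tr\tilde N/(d+1)$. Let $\omega$ be the least number such that
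\[
\|F^\top\tilde NF-t(N)I_2\|\le\omega\|\tilde N\|\quad\text{for all five }N .
\]
Then $\omega\le2$. By polarisation, the entries of $F^\top\tilde NF$ are combinations of quadratic forms in uniform unit vectors. Concentration on the sphere therefore gives $\bE_{\mathsf E}\exp(c_0d\omega^2)\le2$ for an absolute constant $c_0$.

Work on $\mathcal B$. The identities $e^\top e'=0$ and $|e|=1$ give $t(I)|x^\top x'|\le B\omega$ and $1\le B\{t(I)+\omega\}$. Multiplying the second inequality by $|x^\top x'|$ yields $|x^\top x'|\le2B^2\omega$. Thus, for each $N$,
\begin{equation}\label{offdiag}
|e^\top Ne'|=|x^\top F^\top\tilde NFx'|\le3B^2\omega\|\tilde N\| .
\end{equation}
For the last two matrices, $\|\tilde N\|\le R$. For the second and third, $\|\tilde N\|\le Y\sqrt{pd}$, where
\[
Y=\max\big\{1,\ \|A^\top A-pI\|/\sqrt{pd},\ \|G^\top G-nI\|/\sqrt{pd}\big\}.
\]
Since $e\perp e'$, we have $a^\top a'=e^\top(A^\top A-pI)e'$, and similarly for $g^\top g'$. Inserting \eqref{offdiag} in \eqref{Xi} gives
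\[
|\Xi|\le C_B\,p^{-\eta}\,Yd\,\omega^2\quad\text{on }\mathcal B,
\]
with a constant $C_B$ depending on $B$.

If $Y\le p^{\eta/2}$, the inner expectation in \eqref{second} is at most $2$ for large $p$. Otherwise it is at most $\exp(4C_Bp^{-\eta}Yd)$. By (F1), $\bP_{d+1}(Y>y)\le4e^{-c_0yd}$ for $y\ge C$, so this second case contributes $o(1)$. Hence $\bE_{d-1}W^2\le2B+o(1)$. In \eqref{CS}, let $p\to\infty$ and then $B\to\infty$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorems~\ref{T2}(ii) and \ref{T1}(ii).}
Choose $\ell\in(\ell_*,\ell^*)$ so close to $\ell_*$ that the permitted cost is at most $(1-\epsilon/2)Q\log(p/Q)/\{4\log\rho(\ell)\}$. For $d=Q-1$ and $d=Q$, (F1) shows that with high probability \eqref{prior} is, given $A$, a model in the class with order $d$.

Suppose that the largest error probability tends to zero along a subsequence. Let $\mathcal A$ be the event that the output is $Q$. Along that subsequence, $\bP_{Q-1}(\mathcal A)\to0$ and $\bP_Q(\mathcal A)\to1$. This contradicts Lemma~\ref{L3} and proves Theorem~\ref{T2}(ii).

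For Theorem~\ref{T1}(ii), take $n=2p$, and choose $\ell$ with $\rho(\ell)$ slightly larger than the given $\rho$. By Lemma~\ref{L1} and its proof, for a small fixed $\epsilon'>0$ the matrix
\[
\frac{S-(1+c)I_p}{2\sqrt c\,(1+\epsilon')}
\]
has Model Feature~\ref{MF} with $q=d$, with high probability under \eqref{prior}. The same contradiction follows. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorems~\ref{T3}(ii) and \ref{T4}(ii).}
For a fixed configuration $\bl$, call
\[
X=Z+\sum_{i\le q}\sqrt{\ell_i/p}\;a_ig_i^\top
\]
its Gaussian version, where all the $a_i$ and $g_i$ are independent standard Gaussian vectors. Write the polar decomposition $(a_1,\dots,a_q)=\sqrt p\,U\mathsf H$. Then $U$ is uniform and independent of $\mathsf H$, and $\|\mathsf H-I\|=O_P(p^{-1/2})$.

Given $(U,\mathsf H)$, the population covariance is $I_p+U\mathsf H\operatorname{diag}(\bl)\mathsf HU^\top$. On the event $\|\mathsf H-I\|\le tp^{-1/2}$, the two Kullback--Leibler divergences between this law of $X$ and \eqref{model} are at most $Ct^2$. A bounded divergence implies contiguity. Letting $t$ increase, we see that the laws of $(U,X)$ in the Gaussian version and in \eqref{model} with uniform $U$ are mutually contiguous.

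Now single out a value $\ell$. In the Gaussian version, the terms with $\ell_i\ne\ell$ are independent of the rest. They can be included in the seed, and their contributions can be added to the answers. A procedure for the Gaussian version is thus a procedure for \eqref{prior} with $m(\ell)$ columns.

For Theorem~\ref{T3}(ii), let $\ell$ attain the maximum in $K(\bl)$. Put $d=m(\ell)+1$ and $k=\lfloor(1-\epsilon)K(\bl)\log p\rfloor$. Let $\mathcal A$ be the event that the procedure does not stop within $k$ products with output $q$. If the assertion fails, then $\mathcal A$ has vanishing probability at $\bl$ along a subsequence. By contiguity $\bP_{d-1}(\mathcal A)\to0$. Lemma~\ref{L3}, with $\epsilon/2$ in place of $\epsilon$, gives $\bP_d(\mathcal A)\to0$. By contiguity again, the procedure outputs $q$ with high probability at the configuration obtained by adding one spike $\ell$ to $\bl$. That configuration has order $q+1$, which contradicts consistency.

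For Theorem~\ref{T4}(ii), let $\ell$ attain the maximum in $K'(\bl)$, and put $d=m(\ell)$. Append $q$ rounds so that the columns of $V$ lie in the range of $P_k$. Then $k\le(1-\epsilon)d\log p/\{2\log\rho(\ell)\}+q$. By Lemma~\ref{L2} with $\bar\rho$ close to $\rho(\ell)$, with high probability there is a unit vector $e$ such that
\[
|V^\top Ae|^2\le|P_kAe|^2\le\Delta\,\bar\rho^{\,2k/d}=o(p).
\]
The vector $Ae$ lies in the span of $U$ and has norm $\{1+o_P(1)\}\sqrt p$. Hence $s_{\min}(U^\top V)\to0$ in probability in the Gaussian version, and by contiguity also in \eqref{model}. \hfill$\Box$

\end{document}
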